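\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mO}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bU}{\bm{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Gb}{\bar{G}}

\title{\textbf{The Black-Box Complexity of Joint Community Detection and Orthogonal Group Synchronization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

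\begin{document}
\maketitle

\begin{abstract}
In joint community detection and orthogonal group synchronization, edges inside a community carry exact relative transformations, and edges between communities carry uniformly random ones. Fast algorithms are known when the signal is strong enough for a spectral method. We ask how the running time must grow when it is weaker. Let $a>1$ be the mean degree within a community, $D$ the overall mean degree, and $\gamma=\log D/(2\log a)$. On sparse networks with $n$ nodes, we give an algorithm that runs in time $n^{\max\{1,\gamma\}+\varepsilon}$ and recovers a positive fraction of every community, together with the group elements. Above the connectivity threshold it recovers all nodes. The algorithm treats the measurements as a black box: it only multiplies, inverts and compares them. Our main result is that its exponent is optimal in this class. For $\mO(d)$ with $d\geq3$, when the graph alone is uninformative and $\gamma>1$, no black-box algorithm with $n^{\gamma-\varepsilon}$ multiplications beats random guessing, whatever else it computes. For such algorithms the Kesten--Stigum line $a^2=D$ is therefore the boundary of almost linear time. Below it lies a continuum of polynomial exponents, which diverge at the percolation threshold.
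\end{abstract}

\section{Introduction}\label{sec:intro}

Many data sets have to be sorted into classes and aligned within each class at the same time. Examples include projection images in cryo-electron microscopy and heterogeneous collections of shapes~\cite{smac,fkz-sdp}. An alignment computed for two objects of the same class is meaningful, while one computed across classes is not. The consistency of the alignments is thus a source of information about the classes.

Fan, Khoo and Zhao~\cite{fkz-sdp,fkz} formalized this as follows. Each of $n$ nodes has one of $K$ hidden labels and a hidden matrix $\bO_i\in\mO(d)$. Two nodes with the same label are joined with probability $p$, and the edge shows $\bO_i\bO_j^\top$. Two nodes with different labels are joined with probability $q$, and the edge shows a uniformly random orthogonal matrix. In~\cite{fkz} they solve the problem by a spectral method whose cost is essentially linear in the number of edges. Their guarantee requires the signal eigenvalue, which is the within-community degree $a$, to dominate the noise scale $\sqrt D$, where $D$ is the total degree.

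We ask what recovery costs when this requirement fails. In stochastic block models the line $a^2=D$ is known as the Kesten--Stigum threshold, and it is believed to separate polynomial from superpolynomial time~\cite{decelle}. The present model has an additional feature: the measurements around a cycle multiply to the identity exactly when the cycle stays in one community. This certifies cycles at any noise level. However, a typical node lies on no short cycle, and the consistent long cycles are hidden among a far larger number of inconsistent ones. \emph{How much work is needed to find enough of them?} We show that, for algorithms that multiply and compare the measurements, the exponent of the running time is
\begin{equation}\label{eq:answer}
\max\Big\{1,\ \frac{\log D}{2\log a}\Big\}.
\end{equation}

\subsection{Related work and our contributions}

For the joint problem, exact recovery has been proved for semidefinite programs~\cite{fkz-sdp}, for the spectral method with two communities~\cite{fkz}, and for a generalized power method~\cite{ccs}. The last runs in time $O(n\log^2n)$ when $K$ is fixed and $p,q$ are suitable multiples of $\log n/n$. These guarantees lie above the Kesten--Stigum threshold. Information-theoretic limits for finite groups are studied in~\cite{fz}.

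For a single community, uniformly random outliers go back to Singer~\cite{singer}, and cycle consistency is an established way to find them~\cite{zach,ls}. The work closest to our algorithm is that of Li, Shi and Lerman~\cite{lsl}, who use cycles of any fixed length. As the length grows, their condition tends to $D\gtrsim (D/a)^{7/3}$ in our notation, up to a factor $n^{\varepsilon}$. This is again above the threshold, and the exponent of their running time grows with the length. In the other direction, there is low-degree evidence for superpolynomial hardness below the spectral threshold when the group is a fixed finite group~\cite{kunisky} or the noise is Gaussian~\cite{li}. In those models a single cycle certifies nothing. We know of no earlier superlinear lower bound for the model of~\cite{fkz}.

Several of our tools come from elsewhere. Searching for a cycle from both ends is the meet-in-the-middle idea~\cite{hs}, familiar on random graphs as bidirectional search~\cite{bn}. Black-box groups were introduced in~\cite{bs}, and our lower bound follows the simulation strategy of Nechaev~\cite{nechaev} and Shoup~\cite{shoup} for discrete logarithms. That strategy shows that an algorithm sees no unexpected equality, by a union bound over pairs of computed elements. Here a fast algorithm does see unexpected equalities, and the bound over pairs gives too small an exponent. We get past these obstacles with a closure operation in the spirit of Shelah and Spencer~\cite{ss}, a conditional form of the local lemma~\cite{hss}, and a count of subwords taken from grammar compression~\cite{grammar}.

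Our contributions are the following. (1) We give an algorithm whose exponent is arbitrarily close to~\eqref{eq:answer}. It works for every $a>1$, on both sides of the Kesten--Stigum threshold, and with a fixed or growing number of communities. (2) With a refinement step it achieves exact recovery once $a\geq(1+c)\log n$. (3) We prove a matching unconditional lower bound for all adaptive, randomized black-box algorithms when $p=q$ and $d\geq3$.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:setup} define the model of computation and the probabilistic model. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} states the theorems and outlines their proofs, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:lemmas}.

\subsection{Notations}
Asymptotic statements refer to $n\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. Terms $O(1)$ and $n^{o(1)}$ are deterministic and may depend on parameters declared to be fixed. A \emph{path} has no repeated vertex, and its length is its number of edges. A graph $H$ has $v(H)$ vertices and $e(H)$ edges. A \emph{Haar matrix} is a uniformly random element of $\mO(d)$.

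\section{Preliminaries}\label{sec:prelim}

Let $G=([n],E)$ be a graph with a matrix $\bA_{ij}=\bA_{ji}^\top\in\mO(d)$ on each edge.

\begin{definition}[Path product]
For a path $P=(i_0,\ldots,i_\ell)$, put $\bA(P)=\bA_{i_\ell i_{\ell-1}}\cdots\bA_{i_1i_0}$. The \emph{key} of $P$ is the pair $(i_\ell,\bA(P))$.
\end{definition}

\begin{definition}[Contraction and cycle rank]
For $Z\subseteq E$, the multigraph $G/Z$ has the components of $([n],Z)$ as vertices and $E\setminus Z$ as edges. A vertex is \emph{heavy} if its component contains an edge. Loops and pairs of parallel edges count as cycles. The \emph{cycle rank} $\beta(H)$ of a multigraph is $e(H)-v(H)$ plus the number of components.
\end{definition}

\begin{definition}[Black-box algorithm]\label{def:bb}
A \emph{black-box algorithm} receives $G$ and operates on a list of matrices whose entries it cannot read. Initially the list holds $\bm I_d$ and all the $\bA_{ij}$, in both orientations. In one \emph{multiplication} it selects two members $\bU,\bm V$ and appends $\bU\bm V$ and $(\bU\bm V)^{-1}$. At all times it is told which members are equal. It may be adaptive and randomized, and all other computation is unrestricted.
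\end{definition}

Such an algorithm can test any cycle for consistency, propagate estimates along trees, and count the edges that agree with an estimate. Its products need not follow paths of $G$. With $T$ multiplications it obtains about $T^2$ comparisons, and it can build words of length exponential in $T$, such as nested commutators that test many cycles at once.

\section{Problem setup}\label{sec:setup}

We use the model of~\cite{fkz} with the uniform prior. The labels $\kappa(i)\in[K]$, where $K\geq2$, are independent and uniform, and $C_k=\kappa^{-1}(k)$. The $\bO_i$ are independent Haar matrices. Given the labels, each pair $\{i,j\}$ is independently an edge with probability $p$ if $\kappa(i)=\kappa(j)$, and with probability $q$ otherwise. Edges of the first kind are \emph{clean} and carry $\bA_{ij}=\bO_i\bO_j^\top$. Edges of the second kind are \emph{corrupted} and carry independent Haar matrices. A subgraph is clean if all its edges are. Set
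\[
a=\frac{pn}{K},\qquad D=a+\frac{(K-1)qn}{K},\qquad L=\frac{\log n}{\log a},\qquad \lambda=\frac{\log n}{\log D}.
\]

\begin{assumption}\label{as}
The dimension $d\geq2$ is fixed, $a\geq1+c$ for a fixed $c>0$, both $K$ and $D$ are $n^{o(1)}$, and $\log D/(2\log a)$ converges to a finite limit $\gamma$.
\end{assumption}

This covers constant and polylogarithmic values of $a$, $D$ and $K$ with $\log D=O(\log a)$. It implies
\begin{equation}\label{eq:scales}
\lambda\to\infty,\qquad \lambda\leq L=O(\lambda),\qquad L=O(\log n),\qquad a^L=D^\lambda=n,\qquad D^{L/2}=n^{\gamma+o(1)}.
\end{equation}
When $p=q$ we have $D=Ka$ and $G$ is independent of the labels, so that all the information is in the measurements.

The \emph{overlap} of an estimate $\hat\kappa:[n]\to[K]$ is the fraction of nodes with $\hat\kappa(i)=\pi(\kappa(i))$, maximized over permutations $\pi$ of $[K]$. \emph{Weak recovery} means that w.h.p.\ the overlap exceeds $1/K$ by a positive constant. Finally, let $\theta(a)$ be the positive root of $\theta=1-e^{-a\theta}$, and put
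\[
\rho(a)=1-(1+a\theta(a))e^{-a\theta(a)}.
\]
This is the limiting fraction of nodes in the $2$-core of a random graph of mean degree $a$~\cite{pittel}. It is positive for $a>1$ and increases to $1$.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} starts from a few random roots. Around each root it grows a \emph{seed}, a large set of nodes certified to lie in the community of the root. It then attaches further nodes to the seed by short searches. The parameter $\delta$ is fixed, with $1/\delta\geq4$ an integer, and we put
\[
s_t=\lceil n^{t\delta}\rceil,\qquad r_t=\Big\lceil\frac{(1+2\delta-t\delta)L}{2}\Big\rceil,\qquad r_*=\lceil3\delta L\rceil .
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{The graph $G$, the measurements $\bA_{ij}$, and $K$, $a$, $\delta$.}
Draw $\lceil K\log^2n\rceil$ roots independently and uniformly from $[n]$.\;
\ForEach{root $v$}{
1. (Seed) Run Algorithm~\ref{alg:grow} from $v$. If it fails, go to the next root. Otherwise it returns a seed with a matrix $\bU_s$ for each seed node $s$.\;
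2. (Attachment) For every node $u$, list the paths of length $r_*$ that end at $u$. If two edge-disjoint ones $P,P'$ start at seed nodes $s,s'$ and satisfy $\bA(P)\bU_s=\bA(P')\bU_{s'}$, put $u$ in $W_v$ with this matrix as its estimate $\hat\bO_u$.\;
3. (Selection) Keep $W_v$ and its estimates if $W_v$ is disjoint from all sets kept so far.\;
}
\KwOut{The sets kept, denoted $\hat C_1,\hat C_2,\ldots$, and their estimates.}
\caption{Joint recovery by path collisions}\label{alg:main}
\end{algorithm}

\subsection{Algorithm motivation}
If two edge-disjoint paths from $v$ have the same key, then almost surely both are clean. About $a^r$ clean paths of length $r$ leave $v$. By the birthday effect, two of them first meet when $a^r\approx\sqrt n$, that is, at $r\approx L/2$. We cannot tell in advance which paths are clean, so we must list all $D^{L/2}\approx n^\gamma$ of them.

Repeating this at every node would cost a further factor $n$. Instead we reuse what has been certified. A search from $s$ certified nodes produces more than $s$ new meetings once $(sa^r)^2/n>s$, and it costs $sD^r\approx s(n/s)^\gamma$. For $1\leq s\leq n$ this lies between $n^\gamma$ and $n$.

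\subsection{Growing a seed}
Algorithm~\ref{alg:grow} is a breadth-first search on keys. It is restarted a bounded number of times from the keys at which a collision occurred.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A root $v$.}
Let $\mathcal S$ consist of the path $(v)$ of length zero, and store its key $(v,\bm I_d)$.\;
\For{$t=0,1,\ldots,1/\delta-3$}{
$\mathcal F\leftarrow\mathcal S$\;
\For{$r=1,\ldots,r_t$}{
$\mathcal F'\leftarrow$ all paths that extend a member of $\mathcal F$ by one edge and whose key is not stored\;
$\mathcal F\leftarrow$ the lexicographically first path of each key in $\mathcal F'$; store these keys\;
}
$\mathcal S\leftarrow$ the paths in $\mathcal F$ whose key belongs to two paths of $\mathcal F'$ such that the last $r_t$ edges of one are disjoint from the last $r_t$ edges of the other\;
If $|\mathcal S|<s_{t+1}$, fail. Otherwise retain the $s_{t+1}$ paths of $\mathcal S$ with the smallest end nodes.\;
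}
\KwOut{The keys $(s,\bU_s)$ of the paths in $\mathcal S$.}
\caption{Seed growth}\label{alg:grow}
\end{algorithm}

\subsection{Refinement}\label{sec:refine}
Suppose that $a\geq(1+c)\log n$, and let $\zeta=c/(2+2c)$. Retain each edge independently with probability $\zeta$, and run Algorithm~\ref{alg:main} on the retained graph, with $\zeta a$ in place of $a$. Then return to $G$ and treat all unassigned nodes $u$ in parallel. If $u$ has two neighbors $j\neq j'$ in one set $\hat C_k$ with $\bA_{uj}\hat\bO_j=\bA_{uj'}\hat\bO_{j'}$, add $u$ to $\hat C_k$ with this matrix as its estimate.

\subsection{Complexity}
We count arithmetic operations and comparisons, and keep the keys in a search tree. The decisions of the algorithm depend on the matrices only through equalities, so it is a black-box algorithm. Table~\ref{tab} lists its costs, which are proved in Appendix~\ref{app:upper}. Remark~\ref{rem:precision} shows that $O(\log n)$ bits of precision suffice.

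\begin{table}[ht]
\centering
\caption{The cost of each step, summed over all roots, up to factors $n^{o(1)}$.}\label{tab}
\begin{tabular}{ll}
\toprule
Step & Cost\\
\midrule
Stage $t$ of seed growth & $n^{t\delta+\gamma(1-t\delta)+2\gamma\delta}$\\
Attachment & $n^{1+12\gamma\delta}$\\
Selection and refinement & $n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis}\label{sec:analysis}

\subsection{Main theorems}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{as}, w.h.p.\ Algorithm~\ref{alg:main} runs in time $n^{\max\{1,\gamma\}+12\gamma\delta+o(1)}$ and returns $K$ sets. After renumbering, they satisfy
\[
\hat C_k\subseteq C_k,\qquad |\hat C_k|\geq(\rho(a)-o(1))|C_k|,\qquad \hat\bO_i=\bO_i\bar\bO_k\ \text{ for all }i\in\hat C_k,
\]
for some $\bar\bO_1,\ldots,\bar\bO_K\in\mO(d)$. If $a\geq(1+c)\log n$, the version in Section~\ref{sec:refine} has the same guarantees with $\hat C_k=C_k$ for all $k$.
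\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{as}, suppose that $p=q$, $d\geq3$ and $\gamma>1$. Fix $\varepsilon>0$. Then every black-box algorithm with at most $n^{\gamma-\varepsilon}$ multiplications has overlap at most $1/K+n^{-\Omega(1)}$ w.h.p.
\end{theorem}

Labeling the unassigned nodes at random in Theorem~\ref{thm:upper} gives overlap at least $1/K+\rho(a)/2-o(1)$. Since $\delta$ is arbitrary and writing the output takes $n$ steps, the two theorems determine the exponent.

\begin{corollary}\label{cor}
Under Assumption~\ref{as}, let $p=q$ and $d\geq3$. The infimum of all $x$ such that a black-box algorithm achieves weak recovery in time $n^x$ is
\[
\max\{1,\gamma\}=\max\Big\{1,\ \frac12+\lim_{n\to\infty}\frac{\log K}{2\log a}\Big\}.
\]
If $a\geq(1+c)\log n$, the same holds for exact recovery.
\end{corollary}

For fixed $K$ and $a$, the exponent is $1$ if and only if $a\geq K$, which is the Kesten--Stigum condition $a^2\geq D$. With two communities it is about $1.35$ at $a=1.5$, $2.40$ at $a=1.2$, and $4.14$ at $a=1.1$. With $a=2\log n$ and $K=\lceil\log^kn\rceil$ communities, exact recovery has exponent $\max\{1,(k+1)/2\}$. For $k>1$ the transition in the budget is all-or-nothing: $n^{\gamma-\varepsilon}$ multiplications do no better than guessing, and $n^{\gamma+\varepsilon}$ recover every label and every group element.

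\subsection{The sketch of proof}
Theorem~\ref{thm:upper} rests on the fact that a clean path never shares its key with a corrupted one. The clean part of the search is therefore an ordinary exploration of an Erd\H{o}s--R\'enyi graph, and corrupted edges affect only the cost. Theorem~\ref{thm:lower} takes three steps.

\paragraph{$\bullet$ Step 1: Give away the cheap cycles.}
We contract clean cycles of length at most $(1-\sigma)L$ until none is left, and reveal the set $Z$ of contracted edges. It has at most $n^{1-\sigma/2}$ edges, which is too few for weak recovery. We then simulate the algorithm as if $Z$ were the set of all clean edges. The simulation is faithful unless the algorithm meets an equality that $Z$ does not explain.

\paragraph{$\bullet$ Step 2: Control the posterior.}
Given $Z$, the labels form a uniform coloring of $G/Z$ with no short monochromatic cycle. By the local lemma, a given path or cycle of length $\ell\leq 2L$ is still clean with probability at most $n^{o(1)}K^{-\ell}$.

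\paragraph{$\bullet$ Step 3: Charge each equality to half a cycle.}
An unexplained equality forces one of the two words involved to spell at least half of a clean cycle of $G/Z$, whose length $k$ is at least $(1-\sigma)L$. However long the words are, $T$ multiplications create only $O(Tk)$ subwords of length $k/2$. Each has about $1+D^{k/2}/n$ completions to a cycle in the graph. So the probability of such an equality is roughly $T(1+D^{k/2}/n)K^{-k}$. Below the Kesten--Stigum threshold this decreases in $k$, and at $k=L$ it is about $Tn^{-\gamma}$.

\section{Discussion and conclusion}\label{sec:disc}

For algorithms that multiply and compare measurements, the joint problem has an explicit running-time exponent. The exponent starts to grow exactly where the signal eigenvalue meets the noise scale, although neither proof involves an eigenvalue.

The lower bound has three restrictions. First, it does not apply to algorithms that compute with matrix entries, such as spectral methods, semidefinite programs, or message passing with real weights. We do not know whether one of these can beat $n^\gamma$ for $d\geq3$. Second, it assumes $p=q$. Some assumption of this kind is needed, because otherwise the graph may reveal the communities and Definition~\ref{def:bb} allows unlimited computation on the graph. Third, it uses the free subgroups of $\mO(d)$, which do not exist for $d=2$.

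The upper bound tolerates an inverse polynomial error on the clean edges. It would be interesting to know how the cost changes as this error grows to a constant.

\appendix
\section{Proof of the main theorems}\label{app:main}

Assumption~\ref{as} is in force throughout, and $n$ is large. The lemmas of this appendix are proved in Appendix~\ref{app:lemmas}.

\subsection{Important technical ingredients}\label{app:tools}

\begin{lemma}\label{lem:generic}
Almost surely, any two paths $P,P'$ that start at nodes $s,s'$ and satisfy $\bA(P)\bO_s=\bA(P')\bO_{s'}$ contain the same corrupted edges.
\end{lemma}

\begin{lemma}[cf.~\cite{epstein}]\label{lem:free}
For $d\geq3$, finitely many independent Haar matrices almost surely satisfy no nontrivial group relation.
\end{lemma}

\begin{lemma}\label{lem:paths}
Fix $R$. W.h.p.\ every community has size $(1\pm n^{-1/3})n/K$, and for every $\ell\leq RL$, each node starts at most $n^{o(1)}D^\ell$ paths of length $\ell$, of which at most $n^{o(1)}a^\ell$ are clean.
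\end{lemma}

\begin{theorem}[Conditional local lemma~\cite{hss}]\label{thm:lll}
Let $B_1,\ldots,B_N$ and $B$ be events determined by finitely many independent random variables. Write $j\sim B$ if $B_j\neq B$ and the two events depend on a common variable. If $z_j\in[0,1)$ satisfy $\PP(B_i)\leq z_i\prod_{j\sim B_i}(1-z_j)$ for all $i$, then
\[
\PP\big(B\mid \text{no }B_i\text{ occurs}\big)\leq\PP(B)\prod_{j\sim B}(1-z_j)^{-1}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Condition on labels whose community sizes are as in Lemma~\ref{lem:paths}. The graph $H$ induced on a community $C_k$ is an Erd\H{o}s--R\'enyi graph with $m=|C_k|$ nodes and edge probability $p$. Put
\[
b=\log^5n,\qquad t_0=1+\Big\lceil\frac{6\log\log n}{\log a}\Big\rceil,
\]
so that $t_0=o(L)$ and $a^{t_0}=n^{o(1)}$. Call $u\in C_k$ \emph{good} if the edges of $H$ with an end within distance $t_0-1$ of $u$ form a tree, and two children of $u$ in this tree each have at least $b$ descendants at distance $t_0$ from $u$.

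\begin{lemma}\label{lem:good}
With probability at least $1-n^{-1/3}$, at least $(\rho(a)-o(1))m$ nodes of $C_k$ are good.
\end{lemma}

\begin{lemma}\label{lem:step}
Fix sets $F\subseteq V\subseteq C_k$ with $|V|\leq n^{1-\delta/3}$, and disjoint sets $F_0,F_1\subseteq F$ of size at least $b$. With probability at least $1-n^{-10}$ over the pairs between $F$ and $C_k\setminus V$:
\begin{enumerate}[label=(\roman*),nosep]
\item for $j=0,1$, at least $(1-1/\log n)a|F_j|$ nodes of $C_k\setminus V$ have a neighbor in $F_j$ and none in $F\setminus F_j$;
\item if $|F_0||F_1|\geq n^{1+\delta}$, at least $|F_0||F_1|/n$ nodes of $C_k\setminus V$ have neighbors in both $F_0$ and $F_1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{No errors are made.} Fix a root $v\in C_k$. By Lemma~\ref{lem:generic}, paths from $v$ with the same key have the same corrupted edges. Suppose that the paths of $\mathcal S$ are clean at the start of stage $t$. Then the corrupted edges of a path in the final $\mathcal F'$ are among its last $r_t$ edges. If two such paths have the same key and these parts are disjoint, both are clean, and so is every path with that key. By induction, every seed node $s$ lies in $C_k$ and has $\bU_s=\bO_s\bO_v^\top$. By Lemma~\ref{lem:generic} again, the paths accepted in the attachment step are clean. Hence $W_v\subseteq C_k$, with estimates $\hat\bO_u=\bO_u\bO_v^\top$.

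\emph{Running time.} By Lemma~\ref{lem:paths} and~\eqref{eq:scales}, stage $t$ generates at most
\[
n^{o(1)}s_tD^{r_t}\leq n^{t\delta+\gamma(1-t\delta)+2\gamma\delta+o(1)}\leq n^{\max\{1,\gamma\}+2\gamma\delta+o(1)}
\]
paths, each of length $O(L)$. A member of $\mathcal F'$ is determined by its key and its last edge. So each key occurs $n^{o(1)}$ times, and checking pairs costs a factor $n^{o(1)}$. Attachment examines at most $n^{o(1)}D^{2r_*}=n^{12\gamma\delta+o(1)}$ pairs per node. There are $n^{o(1)}$ roots.

\emph{Reduction to an exploration of $H$.} Call $u\in C_k$ \emph{visited} once the key $(u,\bO_u\bO_v^\top)$ is stored. By Lemma~\ref{lem:generic}, applied with $P'=(u)$, the paths from $v$ with this key are exactly the clean paths to $u$. All nodes of a clean path in $\mathcal F$ are visited, so extending it to an unvisited node gives a path. The clean members of $\mathcal F$ and $\mathcal S$ therefore evolve as a breadth-first search that depends on $H$ alone. Each step reveals the pairs between the current frontier and the unvisited nodes. No node is expanded twice, so these pairs are independent of everything revealed earlier.

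On the event of Lemma~\ref{lem:paths}, the number of visited nodes is at most
\begin{equation}\label{eq:visited}
n^{o(1)}\sum_{t\leq1/\delta-3}s_ta^{r_t}\leq n^{1-\delta/2+o(1)},\qquad\text{since}\quad s_ta^{r_t}=n^{(1+(t+2)\delta)/2+o(1)}.
\end{equation}
Below we apply Lemma~\ref{lem:step} conditionally on the past, with $V$ the visited set and $F$ the frontier. There are $O(n^2\log n)$ applications over all choices of starting nodes. So w.h.p.\ its conclusion holds in every application in which its hypotheses hold.

\emph{A good root does not fail.} Suppose that $v$ is good. In stage $0$, after $t_0$ steps, let $F_0,F_1$ be the frontier descendants of the first two children of $v$ that have at least $b$ of them. In a stage $t\geq1$, start with $F_0,F_1$ equal to two halves of the set of end nodes of $\mathcal S$. In both cases, follow the descendants of these sets. We have $(1-1/\log n)^{r_t}=\Omega(1)$. By Lemma~\ref{lem:step}(i), after step $r_t-1$ both sets have size at least $n^{-o(1)}s_ta^{r_t}$. By part (ii), at least $n^{(t+2)\delta-o(1)}\geq s_{t+1}$ unvisited nodes are adjacent to both. Each of them is the end of two clean paths of $\mathcal F'$ that run through different subtrees, so their last $r_t$ edges are disjoint. Hence no stage fails.

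\emph{Any seed attracts almost all good nodes.} Suppose that Algorithm~\ref{alg:grow} does not fail at $v$, where $v$ need not be good. Let $V_v$ be its visited set. The seed has at least $n^{1-2\delta}$ nodes, and none of them has been expanded. So the pairs within $C_k\setminus V_v$, and those between this set and the seed, are unrevealed.

For $u\in C_k\setminus V_v$, run a breadth-first search from $u$ inside $C_k\setminus V_v$ to depth $r_*-1$. It visits at most $n^{3\delta+o(1)}$ nodes, so Lemma~\ref{lem:step} still applies. Suppose that two children of $u$ have at least $b$ descendants at depth $t_0$. Then both have at least $n^{3\delta-o(1)}$ descendants at depth $r_*-1$. Since $p\geq1/n$, both sets of descendants have a neighbor in the seed, except with probability $\exp(-n^{\delta-o(1)})$. This gives two edge-disjoint clean paths of length $r_*$ from the seed to $u$, so $u\in W_v$.

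The supposition on $u$ holds whenever $u$ is good and has distance more than $t_0$ from $V_v$ in $H$. By~\eqref{eq:visited} and Lemma~\ref{lem:paths}, $W_v$ therefore contains all but $n^{1-\delta/2+o(1)}=o(m)$ good nodes of $C_k$.

\emph{Selection.} Since $K=n^{o(1)}$, w.h.p.\ Lemma~\ref{lem:good} holds for all communities. As $\rho(a)\geq\rho(1+c)>0$, w.h.p.\ each community then contains a good root. Two sets $W_v,W_{v'}$ from the same community intersect, because both contain almost all its good nodes. Sets from different communities are disjoint. So exactly one set is kept for each community, and it has the stated size.

\emph{Exact recovery.} The retained graph follows the model with parameters $\zeta p,\zeta q$. Since $a\to\infty$, it satisfies Assumption~\ref{as} with the same $\gamma$, and $\rho(\zeta a)\to1$. So $|\hat C_k|=(1-o(1))n/K$ for all $k$. The last step takes time $n^{1+o(1)}$, and makes no error by Lemma~\ref{lem:generic}. Condition on the labels and on the run on the retained graph. A pair within a community that is not a retained edge is an edge of $G$ with probability at least $(1-\zeta)p$, independently of other pairs. Since $(1-\zeta)(1+c)=1+c/2$, the number of neighbors in $\hat C_k$ of a node of $C_k\setminus\hat C_k$ dominates a binomial variable with mean $\mu\geq(1+c/3)\log n$. It is less than two with probability at most $(1+2\mu)e^{-\mu}=o(1/n)$. A union bound finishes the proof.
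\end{proof}

\begin{remark}[Finite precision]\label{rem:precision}
Suppose that the $\bA_{ij}$ are known only to within $n^{-2B}$, for a large constant $B$. Compare matrices by the cells they occupy in a randomly shifted grid of mesh $n^{-B}$ in $\mathbb R^{d\times d}$. The algorithm uses only paths of length $O(L)$, of which there are $n^{O(1)}$, and a Haar matrix lies within $x$ of a given matrix with probability $O(x)$. So w.h.p.\ compared paths with different corrupted edges still fall in different cells. Also, w.h.p.\ none of the matrices $\bO_u\bO_v^\top$ is within $n^{-2B}\log^2n$ of a cell wall, so clean products that should agree still do. The algorithm then returns the same sets, with estimates accurate to $n^{-B}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Now $p=q$ and $\gamma>1$. Thus $G$ is independent of $\kappa$, and
\begin{equation}\label{eq:below}
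D=Ka,\qquad a\leq\sqrt D\leq K,\qquad K^L=n^{2\gamma-1+o(1)}.
\end{equation}
Put $\sigma=\min\{1/6,\ \varepsilon/(2\gamma+1)\}$ and $g=(1-\sigma)L$. Let $M$ be the set of clean edges.

Call $Z\subseteq E$ \emph{constructible} if it is obtained from the empty set by repeatedly adding to the current set $Z'$ the edges of a cycle of $G/Z'$ of length at most $g$. This notion does not involve the labels. Call $Z\subseteq M$ \emph{closed} if $G/Z$ has no clean cycle of length at most $g$.

\begin{lemma}\label{lem:closure}
Exactly one subset of $M$ is both constructible and closed.
\end{lemma}

From now on $Z$ is this set and $\Gb=G/Z$. A cycle of $\Gb$ is \emph{tiny} if its length is at most $\lambda/3$.

\begin{lemma}\label{lem:regular}
W.h.p.\ the pair $(G,Z)$ has the following properties, in which case we call it \emph{regular}.
\begin{enumerate}[label=(\alph*),nosep]
\item $|Z|\leq n^{1-\sigma/2}$.
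\item $\Gb$ has no loops, and its tiny cycles are pairwise vertex-disjoint.
\item Every path or cycle of $\Gb$ of length at most $2L$ meets $O(1)$ tiny cycles.
\item For $1\leq\ell\leq2L$, the number of paths of length $\ell$ between two given vertices of $\Gb$, and the number of cycles of length $\ell$ through a given vertex, are at most $n^{\sigma/2+o(1)}(1+D^\ell/n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:posterior}
If $(G,Z)$ is regular, every path or cycle $X$ of $\Gb$ of length $\ell\leq2L$ satisfies
\[
\PP(X\text{ is clean}\mid G,Z)\leq n^{o(1)}K^{-\ell}.
\]
\end{lemma}

For any $Z'\subseteq E$, let $\FF_{Z'}$ be the free group with a generator $x_i$ for each node and a generator $y_{ij}=y_{ji}^{-1}$ for each edge outside $Z'$. For edges in $Z'$ set $y_{ij}=1$. The \emph{$Z'$-run} of a black-box algorithm is its execution with each $\bA_{ij}$ replaced by $x_iy_{ij}x_j^{-1}\in\FF_{Z'}$. It is determined by $G$, $Z'$ and the random bits of the algorithm.

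Let $\varphi:\FF_Z\to\FF_M$ be the homomorphism that erases the $y$-letters of clean edges. An element of $\FF_Z$ \emph{spells} a walk of $\Gb$ if the $y$-letters of the successive oriented edges of the walk occur consecutively in its reduced word.

\begin{lemma}\label{lem:words}
Consider the final list of a $Z$-run with at most $T$ multiplications.
\begin{enumerate}[label=(\roman*),nosep]
\item For $\ell\geq4$, its members spell at most $2T\ell$ distinct paths of length $\ell$ in total.
\item If $\varphi$ is not injective on the list, then $\Gb$ has a clean cycle, of length $k$ say, such that some member spells $\lceil k/2\rceil$ consecutive edges of it.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=n^{\gamma-\varepsilon}$ and fix the random bits of the algorithm. Write $\bA_{ij}=\bO_i\bm Y_{ij}\bO_j^\top$. Then $\bm Y_{ij}=\bm I_d$ on clean edges. Given $G$ and $\kappa$, the $\bO_i$ and the $\bm Y_{ij}$ of corrupted edges with $i<j$ are independent Haar matrices. By Lemma~\ref{lem:free}, the true execution almost surely coincides with the $M$-run. If $\varphi$ is injective on the list of the $Z$-run, then by induction on the steps the $M$-run and the $Z$-run receive the same answers. They then have the same output.

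\emph{The simulation is faithful.} Condition on a regular pair $(G,Z)$. This fixes the $Z$-run, and hence the paths that its list spells. Suppose that $\varphi$ is not injective on the list, and take the cycle in Lemma~\ref{lem:words}(ii). Its length $k$ exceeds $g$ because $Z$ is closed.

If $k>2L$, the list spells a clean path of length $\lfloor L\rfloor$. By Lemmas~\ref{lem:words}(i) and~\ref{lem:posterior}, this has conditional probability at most
\[
Tn^{o(1)}K^{-L}=Tn^{1-2\gamma+o(1)}\leq n^{-\varepsilon+o(1)}.
\]
If $g<k\leq2L$, the cycle consists of a spelled path of length $\lceil k/2\rceil$ and a path of length $\lfloor k/2\rfloor$ with the same ends. We count the former by Lemma~\ref{lem:words}(i) and the latter by Lemma~\ref{lem:regular}(d). By Lemma~\ref{lem:posterior}, the probability that one of these cycles is clean is at most
\[
Tn^{\sigma/2+o(1)}\Big(1+\frac{D^{k/2}}{n}\Big)K^{-k}
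=Tn^{\sigma/2+o(1)}\Big(K^{-k}+\frac1n\Big(\frac aK\Big)^{k/2}\Big).
\]
Both terms are nonincreasing in $k$, since $a\leq K$. By~\eqref{eq:below}, their values at $k=g$ are
\[
K^{-g}=n^{-(2\gamma-1)(1-\sigma)+o(1)},\qquad \frac1n\Big(\frac aK\Big)^{g/2}=n^{-\gamma(1-\sigma)-\sigma+o(1)}.
\]
Each is at most $n^{-\gamma(1-\sigma)+o(1)}$. Summing over the $O(\log n)$ values of $k$ gives
\[
n^{-\varepsilon+(\gamma+1/2)\sigma+o(1)}\leq n^{-\varepsilon/2+o(1)}.
\]
Together with Lemma~\ref{lem:regular}, this shows that w.h.p.\ the algorithm returns the output of the $Z$-run, and $|Z|\leq n^{1-\sigma/2}$.

\emph{The simulation is uninformative.} Now condition on $G$ only. There are $\exp(O(n^{1-\sigma/2}\log n))$ sets $Z'\subseteq E$ of size at most $n^{1-\sigma/2}$. For each of them the output of the $Z'$-run is a fixed labeling, while $\kappa$ is still uniform. By Hoeffding's inequality, its overlap exceeds $1/K+n^{-\sigma/8}$ with probability at most $K!\exp(-2n^{1-\sigma/4})$. Since $K=n^{o(1)}$, a union bound over $Z'$ completes the proof.
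\end{proof}

\section{Proof of the lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of the lemmas in Appendix~\ref{app:tools}}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Suppose that a corrupted edge lies on $P$ but not on $P'$, and condition on everything except its measurement. That measurement occurs exactly once in $\bA(P)$. So $\bA(P)\bO_s$ is a Haar matrix, while $\bA(P')\bO_{s'}$ is fixed. Haar measure has no atoms for $d\geq2$, and there are finitely many pairs of paths.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Let $w$ be a nontrivial reduced word in $N$ letters. The group $\SO(3)$ contains elements $\bm R_1,\ldots,\bm R_N$ that generate a free group freely. As the signs vary, the tuples $(\pm\bm R_i\oplus\bm I_{d-3})_{i\leq N}$ meet every connected component of $\mO(d)^N$. On such a tuple $w$ takes the value $\pm w(\bm R)\oplus\bm I_{d-3}$. This is not $\bm I_d$, because $w(\bm R)\neq\bm I_3$ and $-\bm I_3\notin\SO(3)$. So the real-analytic function $\|w-\bm I_d\|_{\mathrm F}^2$ vanishes identically on no component, and its zero set is null. There are countably many words.
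\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
The argument is standard; compare~\cite{blm}. The community sizes follow from the Chernoff bound. Condition on such labels, so that all expected degrees are at most $D'=(1+n^{-1/3})D$. Let $N_t$ be the number of nodes at distance $t$ from a given node. For $0\leq z\leq1$,
\[
\EE[e^{zN_t}\mid N_0,\ldots,N_{t-1}]\leq\exp\big(D'z(1+z)N_{t-1}\big).
\]
Let $z_*=\min\{1,c\}/4$, $z_t=z_*D'^{-t}$ and $z_{j-1}=D'z_j(1+z_j)$. Downward induction gives $z_j\leq2z_*D'^{-j}$, because $\prod_{i\geq1}(1+2z_*D'^{-i})\leq e^{2z_*/c}<2$. Hence $\EE e^{z_tN_t}\leq e^{z_0}\leq e$. By Markov's inequality, w.h.p.\ $N_t=O(D^t\log n)$ for all starting nodes and all $t\leq h:=\lfloor\lambda/5\rfloor$.

A ball of radius $h$ then has at most $n^{1/5+o(1)}$ nodes. Given its breadth-first tree, the other pairs in the ball are edges independently, each with probability at most $\max\{p,q\}=n^{-1+o(1)}$. For a ball of this size, two or more are present with probability at most $n^{-6/5+o(1)}$. So w.h.p.\ every ball of radius $h$ contains at most one cycle, and hence at most two paths from its center to any node. This gives $O(D^\ell\log n)$ paths of length $\ell\leq h$ from each node. A path of length at most $RL$ is a concatenation of $O(1)$ such paths. The bound for clean paths is the case $q=0$.
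\end{proof}

\subsection{Proof of the lemmas in Appendix~\ref{app:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Consider a Galton--Watson tree with offspring law $\mathrm{Bin}(m,p)$, mean $\mu=mp$, and generation sizes $N_t$. Let $\pi_n$ be the probability that two children of the root each have at least $b$ descendants in generation $t_0$. The number of such children has law $\mathrm{Bin}(m,p\theta_n)$, where $\theta_n=\PP(N_{t_0-1}\geq b)$. So $\pi_n\geq\rho(a)-o(1)$ follows once we show $\theta_n\geq\theta(a)-o(1)$.

We have $\mathrm{Var}(N_t/\mu^t)\leq1/(\mu-1)$. By Chebyshev's inequality, for $j\leq t_0-1$ and $J\geq1$,
\[
\PP\big(N_{t_0-1}<\tfrac12\mu^{t_0-1-j}\ \big|\ N_j\geq J\big)\leq\frac{4}{J(\mu-1)}.
\]
Also $\mu^{t_0-1}\geq(1-o(1))\log^6n$. Pass to a subsequence on which $a$ has a limit $a_\infty\in(1,\infty]$. If $a_\infty=\infty$, the choice $j=0$, $J=1$ gives $\theta_n\to1$. Otherwise, for fixed $j$ the variable $N_j$ converges in law to generation $j$ of the Poisson$(a_\infty)$ tree. The probability that this generation has at least $J$ members tends to $\theta(a_\infty)$ as $j\to\infty$. Letting $n$, then $j$, then $J$ tend to infinity proves the claim.

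Now explore $H$ to depth $t_0$ from two distinct nodes. When a node is expanded, let it select each of the $m$ nodes with probability $p$. We use the edge of $H$ for an unrevealed pair, and an auxiliary coin otherwise. Until a node that has already been seen is selected, this generates two independent Galton--Watson trees. If their total size to depth $t_0$ is $W$, such a selection occurs with probability at most $p\,\EE W^2=n^{-1+o(1)}$. So one node is good with probability $\pi_n\pm n^{-1+o(1)}$, and two are with probability $\pi_n^2\pm n^{-1+o(1)}$. By Chebyshev's inequality, the fraction of good nodes is within $n^{-1/4}$ of $\pi_n$, except with probability $n^{-1/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Both counts are binomial. We have $p|F|\leq n^{-\delta/3+o(1)}$ and $p|C_k\setminus V|\geq(1-n^{-\delta/3+o(1)})a$. So the mean in (i) is at least $(1-n^{-\delta/3+o(1)})a|F_j|$. Since $p\geq2/n$, the mean in (ii) is at least $(2-o(1))|F_0||F_1|/n$. The Chernoff bound gives failure probabilities $\exp(-\Omega(\log^3n))$ and $\exp(-\Omega(n^\delta))$.
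\end{proof}

\subsection{Proof of the lemmas in Appendix~\ref{app:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Adding clean cycles of length at most $g$ for as long as possible gives existence. For uniqueness, we show that a constructible $Z_1\subseteq M$ lies in every closed set $Z_2$. Suppose that a stage $Z'$ of the construction of $Z_1$ lies in $Z_2$, and let $\Gamma$ be the next cycle. The edges of $\Gamma\setminus Z_2$ have even degree at each vertex of $G/Z_2$. If there were any, they would contain a clean cycle of length at most $g$. Hence $\Gamma\subseteq Z_2$, and the claim follows by induction.
\end{proof}

Lemma~\ref{lem:regular} rests on the following first-moment bound.

\begin{lemma}\label{lem:sparse}
Fix $R$. W.h.p.\ the following holds for every connected subgraph $H$ of $G$ with $e(H)\leq RL$, and every clean subgraph $H_0\subseteq H$ that is empty or has minimum degree at least two:
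\[
\beta(H)\leq1.1+\frac{e(H_0)}{L}+\frac{e(H)-e(H_0)}{\lambda}.
\]
\end{lemma}

\begin{proof}
Fix an integer $B$ with $B>1.1+RL/\lambda$ for all large $n$. If a violating pair has $\beta(H)>B$, delete edges on cycles until $\beta(H)=B$ and take $H_0$ empty. The result is still a violation. Deleting leaves also preserves a violation. So we may assume that $2\leq\beta(H)\leq B$ and that $H$ has minimum degree at least two.

Then $H$ is a subdivision of a multigraph with at most $3B$ edges, and $H_0$ is a union of subdivided edges. There are $L^{O(1)}=n^{o(1)}$ isomorphism types of such pairs. A given copy of $H_0$ is clean with probability $K^{\beta(H_0)-e(H_0)}$. The expected number of copies of one type is thus at most
\begin{equation}\label{eq:moment}
n^{v(H)}\Big(\frac Dn\Big)^{e(H)}K^{\beta(H_0)-e(H_0)}
=K^{\beta(H_0)}\,n^{1-\beta(H)+e(H_0)/L+(e(H)-e(H_0))/\lambda}.
\end{equation}
For a violating type this is at most $n^{-0.1+o(1)}$.
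\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Each step of a construction adds at most $g$ edges, merges the components that the cycle meets, and raises their total cycle rank by one. So every nontrivial component $Q$ of a constructible set has minimum degree at least two, and
\begin{equation}\label{eq:surplus}
e(Q)\leq g\beta(Q),\qquad\text{whence}\qquad \beta(Q)-e(Q)/L\geq\sigma\beta(Q)\geq\sigma.
\end{equation}
Let $R_1\geq2$ be a constant, large in terms of $\sigma$ and $\gamma$. Fix an integer $J$ with $\sigma J>1.1+R_1L/\lambda$. We work on the events of Lemmas~\ref{lem:paths} and~\ref{lem:sparse}, with $R=R_1+2J/\sigma$.

\emph{Claim.} Every component $Q$ of $Z$ has $\beta(Q)\leq2/\sigma$, and hence at most $2L/\sigma$ edges. Moreover, every connected subgraph $X$ of $\Gb$ with $e(X)\leq R_1L$ and $j$ heavy vertices satisfies $j<J$ and
\begin{equation}\label{eq:quotient}
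\beta(X)+\sigma j\leq1.1+e(X)/\lambda.
\end{equation}

We argue by induction along the construction of $Z$. Suppose that the first assertion holds for a stage $Z'$. Let $X\subseteq G/Z'$ be connected, with $e(X)\leq R_1L$ and $j\leq J$ heavy vertices. Let $H_0$ be the union of the corresponding components, and let $H$ consist of $H_0$ and the edges of $X$. Then $H$ is connected, $e(H)\leq RL$, and $\beta(H)=\beta(X)+\beta(H_0)$. Lemma~\ref{lem:sparse} and~\eqref{eq:surplus} give~\eqref{eq:quotient}, which rules out $j=J$. A connected subgraph with more than $J$ heavy vertices contains one with exactly $J$. So the second assertion holds for $G/Z'$.

In particular, the next cycle meets fewer than $J$ heavy vertices, and the new component $Q$ has at most $RL$ edges. Lemma~\ref{lem:sparse} with $H=H_0=Q$, together with~\eqref{eq:surplus}, gives $\sigma\beta(Q)\leq1.1$. So the first assertion holds for the next stage, and the claim follows.

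(a) By the claim, the components of $Z$ belong to $n^{o(1)}$ isomorphism types. By~\eqref{eq:moment} and~\eqref{eq:surplus}, each type has at most $n^{1-\sigma+o(1)}$ clean copies in expectation, and each copy has $O(L)$ edges. Apply Markov's inequality.

(b) A loop of $\Gb$ joins two nodes with the same label. It would be a clean cycle, which is impossible since $Z$ is closed. Two distinct tiny cycles with a common vertex would form a subgraph with $\beta\geq2$ and at most $2\lambda/3$ edges, contradicting~\eqref{eq:quotient}.

(c) Fix an integer $k$ with $2k/3>1.1+2L/\lambda$. A path or cycle of length at most $2L$, together with $k$ tiny cycles that meet it, would have $\beta\geq k$ and at most $2L+k\lambda/3\leq R_1L$ edges. This contradicts~\eqref{eq:quotient}.

(d) First, each vertex of $\Gb$ starts at most $n^{o(1)}D^\ell$ paths of length $\ell\leq2L$. Indeed, cutting such a path at its heavy vertices leaves at most $J$ paths of $G$. Each piece has $O(L)$ possible lengths and, given the earlier pieces, $O(L)$ possible starting nodes. Lemma~\ref{lem:paths} then gives the bound.

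Next, let $\ell_0=\lfloor(1-\sigma/2)\lambda\rfloor$. We show that two distinct vertices are joined by $O(1)$ paths of length at most $\ell_0$. Add such paths one at a time, as long as one of them has an edge not yet used. Each addition after the first raises the cycle rank of the union. If the process reached $k+1$ paths with $k=\lceil5/\sigma\rceil$, then~\eqref{eq:quotient} would give $k\leq1.1+(k+1)(1-\sigma/2)$, which is false. So the union of all these paths has at most $k\lambda$ edges, and by~\eqref{eq:quotient} it has cycle rank $\beta=O(1)$. Two paths with the same ends differ by an element of the binary cycle space, so there are at most $2^\beta$ of them.

For $\ell>\ell_0$, choose the first $\ell-\ell_0$ edges and then the rest. This gives at most $n^{o(1)}D^{\ell-\ell_0}=n^{\sigma/2+o(1)}D^\ell/n$ paths between two given vertices. A cycle through a given vertex consists of one of its $n^{o(1)}$ incident edges and a path of length $\ell-1$ with prescribed ends.
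\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
Given $G$, the labels are independent and uniform. By Lemma~\ref{lem:closure}, $Z$ equals a given constructible set exactly when that set is clean and closed. Conditioning on the first property makes the labels a uniform coloring of the vertices of $\Gb$. The second says that no cycle of length at most $g$ is monochromatic.

Let $\nu$ be the uniform coloring of $\Gb$ conditioned only on the event that no tiny cycle is monochromatic; note that $\lambda/3\leq g$. Divide the vertices into \emph{cells}: one for each tiny cycle, and one for each remaining vertex. By regularity (b), the cells are disjoint and their colorings are independent under $\nu$. A tiny cycle has at least two vertices, so the density of its coloring with respect to the uniform law is at most $2$. By regularity (c), every path or cycle $X$ of length $\ell\leq2L$ satisfies
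\begin{equation}\label{eq:nu}
\nu(X\text{ is monochromatic})\leq2^{O(1)}K^{1-v(X)}\leq n^{o(1)}K^{-\ell}.
\end{equation}
Moreover, this event depends on cells that contain $O(L)$ vertices in total.

For each cycle $\Gamma$ with length in $(\lambda/3,g]$, let $B_\Gamma$ be the event that it is monochromatic. The posterior is $\nu$ conditioned on the event that no $B_\Gamma$ occurs. By~\eqref{eq:nu} and regularity (d), every vertex $u$ satisfies
\[
\sum_{\Gamma\ni u}\nu(B_\Gamma)\leq n^{\sigma/2+o(1)}\sum_{\lambda/3<\ell\leq g}\Big(K^{-\ell}+\frac{a^\ell}{n}\Big)
\leq n^{\sigma/2+o(1)}\big(n^{-1/6}+n^{-\sigma}\big)\leq n^{-\sigma/2+o(1)}.
\]
Here we used $K\geq\sqrt D$ and $\sigma\leq1/6$. Put $z_\Gamma=2\nu(B_\Gamma)$. For any $X$ as above, the sum of $z_\Gamma$ over the cycles that share a cell with $X$ is at most $O(L)n^{-\sigma/2+o(1)}\leq1/2$. So the corresponding product of the $1-z_\Gamma$ is at least $1/2$. Taking $X=\Gamma$ verifies the hypothesis of Theorem~\ref{thm:lll}. Its conclusion shows that the conditioning increases~\eqref{eq:nu} by a factor of at most $2$.
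\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
The list is always closed under inversion. The reduced word of a product $UV$ is a prefix of the reduced word of $U$ followed by a suffix of that of $V$.

(i) The initial words have length at most $3$. A subword of $UV$ of length $\ell$ either occurs in $U$ or $V$, or crosses the junction. At most $\ell-1$ subwords cross it. The same holds for $V^{-1}U^{-1}$. So each multiplication creates fewer than $2\ell$ new subwords of length $\ell$.

(ii) Write $[i]$ for the vertex of $\Gb$ that contains node $i$, and $y(W)$ for the word of a walk $W$. A \emph{block} is a word $x_i\,y(W)\,x_j^{-1}$, where $W$ is a possibly empty walk in $\Gb$ from $[i]$ to $[j]$. Every initial word is a block.

Let $U\neq V$ be members of the list with $\varphi(U)=\varphi(V)$, and put $w=U^{-1}V\neq1$. Write $w$ as a product of as few blocks as possible, with all walks non-backtracking. By minimality, no block is trivial, and the letters $x_j^{-1}x_{i'}$ at a junction of two blocks have $j\neq i'$. So this product is the reduced word of $w$.

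Apply $\varphi$ and reduce within each block. If no block became trivial, the result would be a nonempty reduced word, since the junctions are unchanged. But $\varphi(w)=1$. So some block has $i=j$ and a nonempty closed walk $W$ with $\varphi(y(W))=1$.

We claim that $W$ contains a nonempty closed subwalk of clean edges. This is clear if $W$ is clean. Otherwise, erasing the clean letters leaves a nonempty word that reduces to $1$, so it has two adjacent letters that are mutually inverse. The part of $W$ between them is closed and clean, and it is nonempty because $W$ is non-backtracking. This proves the claim.

A shortest nonempty closed clean subwalk of $W$ is a cycle, again because $W$ is non-backtracking. Thus $w$ spells a clean cycle, of length $k$ say. The reduced word of $w$ is a prefix of $U^{-1}$ followed by a suffix of $V$. One of these two members of the list therefore spells at least $\lceil k/2\rceil$ consecutive edges of the cycle.
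\end{proof}

\end{document}
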